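# The Smallest Newton Polytopes of Deep ReLU Binary Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision function of a ReLU binary classifier is the difference of the support functions of two polytopes, whose convex hull encodes the decision boundary. The pair is not unique. We determine how small it can be for a random Gaussian network of depth $L$ with large, comparable hidden widths $p_1,\dots,p_{L-1}$. Without biases, the smallest polytopes are asymptotically Euclidean balls of radius $\kappa(p_0)\sqrt{\Gamma_L}\sum_l\sqrt{p_l}$, where $\Gamma_L$ is Li's expected generator energy and $\kappa(p_0)$ is explicit. The standard construction, which splits the weights by sign, is at least as large as this expression with the sum replaced by a product. With biases, the ball becomes a Minkowski sum of ellipsoids, one per hidden layer. Every other pair is asymptotically obtained by adding one convex set to both members. The relative error is $(\min_l p_l)^{-1/4}$, up to logarithms and factors polynomial in the depth and the input dimension.

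## 1 Introduction

Tropical geometry studies a ReLU network by writing it as a difference of two convex piecewise-linear functions [17]. Each of the two has a Newton polytope, and the facets of the decision boundary are orthogonal to edges of the convex hull of these polytopes. With one hidden layer, the polytopes can be taken to be zonotopes whose generators are read from the weights [1]. For deeper networks they are usually built by separating each weight matrix into positive and negative parts. This discards all cancellation, and the result explodes with depth [18].

Li [12] avoids the deep polytopes by restricting the network to one cell of its lower layers, where it has depth two. The squared lengths of the zonotope generators on that cell have an expected sum $\Gamma_L$, which is independent of depth under He initialization. This is a local quantity. It leaves open whether the explosion of the global polytopes belongs to the function or only to the construction.

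We ask for the *smallest* pair of polytopes that represents a random deep classifier on the whole input space. For wide networks without biases, we show that both are nearly balls of radius
$$\kappa(p_0)\sqrt{\Gamma_L}\,\big(\sqrt{p_1}+\dots+\sqrt{p_{L-1}}\big).$$
The layers therefore contribute additively, and the local quantity $\Gamma_L$ sets the global scale. The optimum is also asymptotically unique: it is an approximate Minkowski summand of every representation. The depth and the input dimension may grow as a small power of the width.

The difficulty lies in the upper bound. A convex function that makes the network convex must offset each of its concave kinks. In a deep network the kinks lie on bent surfaces and change strength along them, so in general no convex function has exactly the required kinks. The extra cost can dominate. For example, the kinks of the pyramid $(r-\|x\|_\infty)^+$ in the plane have total weighted length $O(r)$, yet any convex function that offsets them has slopes differing by at least $2$. We prove that for a random deep network the extra cost is negligible.

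## 2 Related work

Zhang et al. [17] introduced the recursive construction of the two polytopes, and Alfarra et al. [1] made it explicit for the boundary at depth two. The same splitting is used in difference-of-convex (DC) programming [4]. Zimmermann and Loho [18] use it for attribution and control its growth numerically, by shifting activations and modifying gradients. We determine the least size of an exact decomposition.

A second line studies minimal decompositions of a given function. Inclusion-minimal pairs of convex sets need not be unique up to translation in dimension three [8]. Tran and Wang [16] and Sukenaga [15] study several measures of minimality for tropical rational functions. Brandenburg et al. [7] show that a planar construction of [16] does not extend to higher dimensions. They also prove that one-hidden-layer networks have a unique minimal decomposition in their framework, which counts linear pieces. We measure metric size instead, and we obtain asymptotic uniqueness for deep random networks.

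A third line measures the kinks of random networks. Hanin and Rolnick [10] bound the expected area of the kink set, and Özkan and Hirsch [13] find its leading term at fixed depth. The conditional covariance in their Kac–Rice formula also appears in our limit. Such first-moment formulas do not produce a convex function with prescribed kinks, which is our main step.

Several of our tools are known. At depth two the limit shape is an instance of the law of large numbers for Minkowski sums [3]. We use the sign symmetry of gates as in [9, 12], and we compare nearby inputs by counting changed gates as in [2, 5]. Cutting off a nonsmooth term and absorbing the error into a convex background is classical for DC functions [11]. Here it has to be done for all neurons at once, with no loss in the leading constant.

## 3 Newton polytopes of deep ReLU ensembles

**Random ReLU ensembles.** We use the ensemble of [12]. Write $a^\pm=\max(\pm a,0)$. With $h^{(0)}$ the input in $\mathbb R^{p_0}$, $L\ge2$ and $p_L=2$, set
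$$y^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=(y^{(l)})^+,\qquad g=y^{(L)}_1-y^{(L)}_2. \tag{1}$$
All parameters are independent, with $W^{(l)}_{ij}\sim\mathcal N(0,\sigma_l^2/p_{l-1})$, $\sigma_l>0$, and $b_i^{(l)}\sim\mathcal N(0,\sigma_{b,l}^2)$. The expected generator energy and the crossing constant of [12] are
$$\Gamma_L=8\Big(1+\frac1\pi\Big)\prod_{l=1}^L\frac{\sigma_l^2}{2},\qquad \kappa(p_0)=\frac1{2\pi\sqrt{(1+1/\pi)p_0}}. \tag{2}$$

We treat two cases. *Without biases*, all $\sigma_{b,l}$ vanish and $n:=p_0\ge2$. *With biases*, $\sigma_{b,1}>0$ and $n:=p_0+1$. In the second case we append a coordinate $t$ to the input and multiply every bias by $t$, so the original classifier is the slice $t=1$. In both cases $g$ is positively homogeneous on $\mathbb R^n$.

**Representations.** Let $H_P(x)=\max_{a\in P}\langle a,x\rangle$. A pair $(P,Q)$ of nonempty compact convex subsets of $\mathbb R^n$ *represents* $g$ if
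$$g=H_P-H_Q. \tag{3}$$
For polytopes this writes $g$ as a tropical rational function with real exponents, and the vertices are its monomials. If $(P,Q)$ represents $g$, then so does $(P+K,Q+K)$ for every nonempty compact convex $K$.

**The limit shape.** Put
$$s_l=\frac2{p_0}\prod_{k\le l}\frac{\sigma_k^2}2,\qquad R_l^2=\sum_{k\le l}\frac{\sigma_{b,k}^2}{s_k},\qquad N_l(x)=(x^\top M_lx)^{1/2},$$
where $M_l=I$ without biases and $M_l=\mathrm{diag}(1,\dots,1,R_l^2)$ with biases. On the original inputs, $s_lN_l^2$ is the mean-field variance $q^{(l)}$ of [14]. Let $\mathcal E_l$ be the ellipsoid with support function $N_l$, and define
$$\mathcal E=\kappa(p_0)\sqrt{\Gamma_L}\,\sum_{l=1}^{L-1}\sqrt{p_l}\;\mathcal E_l,\qquad \Psi=H_{\mathcal E}. \tag{4}$$
Let $p$ and $p_{\max}$ be the smallest and largest hidden widths, and set
$$\Lambda=\max\{n,\ L,\ \log p,\ p_{\max}/p,\ R_L,\ 1/R_1\}.$$
Without biases, the last two entries are omitted.

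**Theorem 3.1.** *There is an absolute constant $C_0$ such that, if $\varepsilon:=\Lambda^{C_0}p^{-1/4}\le1$, the following hold with probability at least $1-e^{-\Lambda}$.*

*(a) Some pair of polytopes $(P_*,Q_*)$ represents $g$ and satisfies*
$$(1-\varepsilon)\mathcal E\ \subseteq\ P_*,\,Q_*\ \subseteq\ (1+\varepsilon)\mathcal E .$$

*(b) For every pair $(P,Q)$ that represents $g$, there is a nonempty compact convex set $K$ with*
$$K+(1-\varepsilon)\mathcal E\ \subseteq\ P,\,Q\ \subseteq\ K+(1+\varepsilon)\mathcal E .$$

*(c) There is a function $F_-$ with $|F_--\Psi|\le\varepsilon\Psi$ and the following property. Whenever $F$ and $F+g$ are convex on an open convex set $\Omega\subseteq\mathbb R^n$, so is $F-F_-$.*

The construction is outlined in §4 and the proof is in Appendices A–D. Part (c) is the local form of (b). With biases, it covers decompositions given only on an open convex set of inputs, by passing from $F(x)$ to $tF(x/t)$.

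**Corollary 3.2.** *On the event of Theorem 3.1, let $\mathsf s$ be the mean width, the diameter, the circumradius or $\mathrm{vol}^{1/n}$. Over all representations of $g$, the infima of $\mathsf s(P)$, $\mathsf s(Q)$ and $\mathsf s(\mathrm{conv}(P\cup Q))$ lie within a factor $1\pm\varepsilon$ of $\mathsf s(\mathcal E)$. Without biases, the infimum of $\max(\mathrm{Lip}\,F_1,\mathrm{Lip}\,F_2)$ over all convex $F_1,F_2$ with $g=F_1-F_2$ lies within a factor $1\pm\varepsilon$ of*
$$r_L=\kappa(p_0)\sqrt{\Gamma_L}\,\sum_{l=1}^{L-1}\sqrt{p_l}. \tag{5}$$

*Proof.* Each $\mathsf s$ is monotone, translation invariant and homogeneous of degree one, so the first claim follows from (a) and (b). For the second, replace Lipschitz $F_i$ by $\lim_{\lambda\to\infty}F_i(\lambda x)/\lambda$. These are support functions with difference $g$ and no larger Lipschitz constants. Finally $\mathrm{Lip}\,H_P=\max_{a\in P}|a|$, and $\mathcal E$ is the ball of radius $r_L$. □

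Mean width is additive. So if $Q$ has nearly minimal mean width, the set $K$ in (b) has mean width small compared with that of $\mathcal E$. In fixed dimension, all near-minimizers are therefore close to translates of $\mathcal E$.

**Remark.** Under He initialization ($\sigma_l^2=2$), with equal widths and no biases,
$$r_L=\frac{\sqrt2}{\pi}\,(L-1)\sqrt{p/p_0}.$$
This grows linearly with depth, while $\Gamma_L$ and the crossing estimate of [12] stay constant. Corollary C.2 of [12] states that the generator energy $Z_L$ of one network at one input satisfies $Z_L/\Gamma_L\to1$ in probability, for equal widths, fixed $p_0$ and $L/p\to0$. Hence, for equal widths, fixed $p_0$ and $\varepsilon\to0$, one may replace $\Gamma_L$ in (5) by $Z_L$. The generators on a single cell then predict the global minimum for that network.

**Comparison with weight splitting.** Take zero biases, and replace $W^{(L)}$ by the difference of its two rows. Up to a translation, the construction of [17] gives the polytope $Q_{\rm split}$ with support function $G^{(L)}$, where
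$$G^{(1)}=0,\qquad G^{(l+1)}=|W^{(l+1)}|\,G^{(l)}+(W^{(l+1)})^-h^{(l)} \tag{6}$$
and absolute values are entrywise.

**Proposition 3.3.** *Without biases, under the hypothesis of Theorem 3.1 and with probability at least $1-e^{-\Lambda}$,*
$$\tfrac12\,\mathrm{diam}\,Q_{\rm split}\ \ge\ (1-\varepsilon)\,\kappa(p_0)\sqrt{\Gamma_L}\,\prod_{l=1}^{L-1}\sqrt{p_l}.$$

The proof is in Appendix E. At equal widths, splitting thus exceeds the optimum by a factor of at least $(1-o(1))\,p^{(L-2)/2}/(L-1)$.

## 4 Derivation

This section explains the construction, using the normalization of Appendix A. There $y^{(l)}_j(x)$ has variance about $N_l(x)^2$, and
$$\Psi=\sum_{l<L}\frac{p_lm_l}{\sqrt{2\pi}}\,N_l,\qquad m_l:=(\pi p_l)^{-1/2}. \tag{7}$$

**The kinks to be offset.** When a hidden neuron $\alpha$ in layer $l$ switches, the kink of $g$ is the kink of $h_\alpha$ multiplied by $B_\alpha(x)=\partial g/\partial h_\alpha$. If $F$ and $F+g$ are convex, then $F$ must have a kink there with coefficient at least $B_\alpha^-$. The variable $B_\alpha$ is nearly $\mathcal N(0,2/p_l)$, so $B_\alpha^-$ has mean about $m_l$. At depth two $B_\alpha$ is constant, and $F=\sum_\alpha B_\alpha^-h_\alpha$ works. At larger depth, $B_\alpha$ can be discontinuous in $x$ and $h_\alpha$ need not be convex.

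**Localized kinks.** Let $w=p^{-1/2}$. Fix a smooth even probability density $\eta$ supported in $[-1,1]$, and put
$$\eta_w(u)=w^{-1}\eta(u/w),\qquad \phi=\eta_w*(\cdot)^+,\qquad \psi(u)=u^+-\phi(u).$$
The function $\psi$ has a unit convex kink at $0$ and vanishes outside $[-w,w]$. It satisfies $|\psi|\le w$ and $|\psi'|\le1$, and $\psi''=-\eta_w$ away from $0$.

Let $u_\alpha=y_\alpha/N_l$, and smooth the required coefficient at the same scale:
$$a_\alpha(x)=\int_{\mathbb R^n} B_\alpha^-\Big(\frac{x}{|x|}+wz\Big)\prod_{i=1}^n\eta(z_i)\,dz. \tag{8}$$
With $\delta=\varepsilon/4$, define $F_\pm(0)=0$ and
$$F_\pm=(1\pm2\delta)\Psi+\sum_{l<L}\ \sum_{\alpha\in\text{layer }l}(a_\alpha\pm\delta m_l)\,N_l\,\psi(u_\alpha). \tag{9}$$
The double sum is tiny in value. Its effect is to remove the smooth curvature of $\Psi$ and concentrate it on the switching surfaces.

**Two cancellations.** Between switching surfaces, the curvature removed by layer $l$ averages to the Hessian of the $l$-th term of (7), multiplied by $1\pm\delta$. This leaves $\nabla^2F_\pm\approx\pm\delta\nabla^2\Psi$.

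On the switching surface of $\alpha$, each later neuron $\beta$ contributes an unwanted kink, because $u_\beta$ bends there. These contributions have random signs. Their sum has order $p^{-3/4}$, which is below the margin $\delta m_l$.

Hence $F_+$ is convex between the surfaces and has more than the required kinks, so it makes $g$ convex. The function $F_-$ is concave between the surfaces and has less than the required kinks, so it can be subtracted from every solution. A deterministic approximation then replaces $F_+$ by the support function of a polytope.

**The exponent.** Smoothing $B_\alpha$ at scale $w$ costs a relative error $\sqrt w$, and so do the unwanted kinks. At each input about $pw$ neurons remove curvature, so their total has relative fluctuation $(pw)^{-1/2}$. The choice $w=p^{-1/2}$ makes all three errors $p^{-1/4}$.

## 5 Conclusion

A wide random ReLU classifier has an asymptotically least tropical representation. Both polytopes approach a sum of ellipsoids with weights $\sqrt{p_l}$, at the scale set by the expected generator energy. The exponential growth under weight splitting is therefore avoidable for these networks.

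The result concerns size and shape. It gives no bound on the number of vertices of $P_*$ and $Q_*$. We have not optimized $C_0$, and we do not know whether the exponent $1/4$ is sharp. The proof uses the independence of the weights, so it does not cover trained networks.

## References

[1] M. Alfarra, A. Bibi, H. Hammoud, M. Gaafar, and B. Ghanem. On the decision boundaries of neural networks: A tropical geometry perspective. *IEEE TPAMI*, 45(4):5027–5037, 2023.

[2] Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. In *ICML*, 2019.

[3] Z. Artstein and R. A. Vitale. A strong law of large numbers for random compact sets. *Annals of Probability*, 3:879–882, 1975.

[4] P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. DC-programming for neural network optimizations. *Journal of Global Optimization*, 2024.

[5] P. L. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. In *NeurIPS*, 2021.

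[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] M.-C. Brandenburg, M. Grillo, and C. Hertrich. Decomposition polyhedra of piecewise linear functions. In *ICLR*, 2025. arXiv:2410.04907.

[8] J. Grzybowski. Minimal pairs of convex compact sets. *Archiv der Mathematik*, 63:173–181, 1994.

[9] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376:287–322, 2020.

[10] B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. In *ICML*, 2019.

[11] P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9:707–713, 1959.

[12] J. Li. Tropical boundary complexity of deep ReLU binary classifiers. In *NeurIPS*, 2026. arXiv:2612.08594.

[13] R. Özkan and C. Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac–Rice formulas. arXiv:2609.32695, 2026.

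[14] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *NeurIPS*, 2016.

[15] M. Sukenaga. Minimum volumes of tropical rational functions. arXiv:2409.18348, 2024.

[16] N. M. Tran and J. Wang. Minimal representations of tropical rational functions. arXiv:2205.05647, 2022.

[17] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In *ICML*, 2018.

[18] J. P. Zimmermann and G. Loho. Hidden monotonicity: Explaining deep neural networks via their DC decomposition. arXiv:2601.07700, 2026.

## A Notation

**Normalization.** Divide $y^{(l)}$ by $\sqrt{s_l}$ for $l<L$, and divide $g$ by $\sqrt{2s_L}$. The rows of layer 1, bias included, become $\mathcal N(0,M_1)$. In layer $l\ge2$ the weights have variance $2/p_{l-1}$ and the biases have variance $R_l^2-R_{l-1}^2$. Layer $L$ now consists of one neuron $o$, with $y_o=g$. Since $\kappa(p_0)\sqrt{\Gamma_L}=\sqrt{s_L}/\pi$, definition (4) becomes (7). The eigenvalues of each $M_l$ lie in $[\Lambda^{-2},\Lambda^2]$.

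**Frozen derivatives.** The letters $\alpha,\beta,\gamma$ denote neurons, and $d_\alpha(x)=\mathbf 1\{y_\alpha(x)>0\}$ is a gate. Fixing all gates gives a linear network with $h_\alpha=d_\alpha y_\alpha$. In that network, $\nabla y_\beta$ is the input gradient, and $J_{\beta\alpha}$ is the derivative of $y_\beta$ with respect to an additive change of $h_\alpha$. The latter is zero unless $\beta$ lies in a later layer than $\alpha$.

An argument $x$ means that the gates are those of $x$. Thus $y_\beta(x)=\langle\nabla y_\beta(x),x\rangle$ and $B_\alpha=J_{o\alpha}$. We set $\nabla u_\beta=(\nabla y_\beta-u_\beta\nabla N_l)/N_l$ and $\psi'(u)=\mathbf 1\{u>0\}-\phi'(u)$ everywhere. The symbols $\mathbb E_l$, $\mathrm{Var}_l$ and $\mathrm{Cov}_l$ are conditional on the layers before $l$.

**Error terms.** We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\Lambda^CY$ for an absolute constant $C$ independent of $C_0$. The constant $C_0$ is chosen last. Because $p\ge\Lambda^{4C_0}$, a quantity that is $\prec p^{-1/4}$ can be made smaller than any fixed negative power of $\Lambda$. Also $\Lambda\ge\log p\ge C_0$, so $\Lambda$ is large.

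**Concentration.** Let $\tau=\Lambda^5$. Each of the following bounds fails with probability at most $2e^{-\tau}$ [6, Theorems 5.6 and 2.10].

- **(G)** An $A$-Lipschitz function of a standard Gaussian vector is within $A\sqrt{2\tau}$ of its mean.
- **(B)** If $X_1,\dots,X_N$ are i.i.d. and $\mathbb E|X_1|^k\le s\,k!\,A^k$ for all $k\ge2$, then their sum is within $2A\sqrt{Ns\tau}+A\tau$ of its mean.

We often use (B) in the following form. Let $(u,z)$ be a centered Gaussian pair with $\mathrm{Var}\,u\in[\frac12,2]$ and $\mathrm{Var}\,z\prec1$. Suppose $|X|\le A(1+z^2)\mathbf 1\{|u|\le s\}$ with $1/p\le s\le1$. Then $\mathbb P(|u|\le s)\le2s$, and given such a value of $u$, the variable $z$ is Gaussian with mean and variance $\prec1$. So $p_l$ independent copies satisfy
$$\sum_jX_j=p_l\,\mathbb EX+O_\prec(A\sqrt{ps}). \tag{10}$$

Fix an $e^{-\Lambda^3}$-net $\mathcal X$ of the unit sphere, of size at most $e^{2\Lambda^4}$. We apply (G) and (B) conditionally on earlier layers, whenever those layers satisfy the estimates already derived for them. Each application is indexed by at most two net points and boundedly many indices with at most $p^2$ values each. There are thus at most $e^{5\Lambda^4}$ applications, and with probability at least $1-e^{-\Lambda}$ none fails. All statements below are made on this event.

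## B Uniform estimates

### B.1 Derivatives of the network

**Lemma B.1.** *Let $x\in\mathcal X$, let $\beta$ lie in layer $l\le L$, and let $\alpha,\alpha'$ lie in a layer $k<l$. At $x$,*
$$\mathrm{Cov}_l(\nabla y_\beta)=M_l+O_\prec(p^{-1/2}),\qquad \mathrm{Cov}_l(J_{\beta\alpha},J_{\beta\alpha'})=\frac2{p_k}\mathbf 1_{\alpha=\alpha'}+O_\prec(p^{-3/2}). \tag{11}$$
*Moreover, for all $s\ge1/p$,*
$$\nabla y_\beta\prec1,\qquad J_{\beta\alpha}\prec p^{-1/2},\qquad \#\{\gamma\text{ hidden}:|u_\gamma|\le s\}\prec ps. \tag{12}$$

*Proof.* For $\beta$ in a hidden layer $l$, let $z_\beta$ be a linear form in the incoming parameters of $\beta$, with coefficients that are the same for all $\beta$ and determined by earlier layers. The pairs $(y_\beta,z_\beta)$ are conditionally i.i.d. centered Gaussians. If $\mathrm{Var}_l\,y_\beta>0$, sign symmetry gives $\mathbb E_l[d_\beta z_\beta^2]=\frac12\mathrm{Var}_l\,z_\beta$. By (B),
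$$\Big|\frac2{p_l}\sum_\beta d_\beta z_\beta^2-\mathrm{Var}_l\,z_\beta\Big|\le\Lambda^3p^{-1/2}\,\mathrm{Var}_l\,z_\beta. \tag{13}$$

Take $z_\beta=\langle v,\nabla y_\beta\rangle$ with $v=x$ or $v=e_i\pm e_j$. Its variance in layer 1 is $v^\top M_1v$. Its conditional variance in layer $l+1$ is the normalized sum in (13) plus $v^\top(M_{l+1}-M_l)v$. By induction, the variance in layer $l$ is $v^\top M_lv$ up to a relative error $2\Lambda^4p^{-1/2}$. The choice $v=x$ keeps $\mathrm{Var}_l\,y_\beta$ positive throughout.

The same induction applies to $z_\beta=J_{\beta\alpha}\pm J_{\beta\alpha'}$, with no bias term. It starts in layer $k+1$, where $J_{\beta\alpha}$ is a single weight. Polarization gives (11).

The first two bounds in (12) follow from (G). Since $\mathrm{Var}_l\,u_\beta=1+O_\prec(p^{-1/2})$, the third follows from (10) for $s=1/p,2/p,\dots,1$ and monotonicity. It is trivial for $s>1$. □

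**Lemma B.2.** *Let $x$ be a unit vector, let $\bar x\in\mathcal X$ be a nearest net point, and let $S$ be the set of hidden neurons with $|u_\gamma(\bar x)|\le1/p$. Then $|S|\prec1$, the gates of $x$ and $\bar x$ agree outside $S$, and*
$$|u_\gamma(x)-u_\gamma(\bar x)|\le p^{-3},\quad J_{\beta\alpha}(x)-J_{\beta\alpha}(\bar x)\prec p^{-1},\quad \nabla y_\beta(x)-\nabla y_\beta(\bar x)\prec p^{-1/2}. \tag{14}$$
*Consequently, at every unit $x$ the bounds (12) hold, no hidden vector $h^{(l)}(x)$ vanishes, and for $\alpha,\alpha'$ in layer $k$,*
$$\mathrm{Cov}_L\big(B_\alpha(x),B_{\alpha'}(x)\big)=\frac2{p_k}\mathbf 1_{\alpha=\alpha'}+O_\prec(p^{-3/2}). \tag{15}$$

*Proof.* All parameters are $\prec1$, so each layer is $p^2$-Lipschitz. Hence $u_\gamma$ is $e^{3\Lambda^2}$-Lipschitz on the sphere. This gives the first bound in (14) and the claim about the gates. By (12), $|S|\prec1$.

Change the gates of $\bar x$ into those of $x$ one at a time. Changing $d_\gamma$ adds $\pm J_{\beta\gamma}J_{\gamma\alpha}$ to $J_{\beta\alpha}$ and $\pm J_{\beta\gamma}\nabla y_\gamma$ to $\nabla y_\beta$. Let $\mu=\max|J_{\beta\alpha}(\bar x)|\prec p^{-1/2}$. Since $|S|\mu\le\frac14$, all entries of $J$ stay below $2\mu$, and the largest gradient at most doubles. The total changes are at most $4|S|\mu^2$ and $4|S|\mu\max|\nabla y_\gamma(\bar x)|$. This proves (14), and (12) at $x$ follows.

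By (13) with $z_\beta=u_\beta(\bar x)$, each hidden layer has a neuron with $u_\beta(\bar x)\ge\frac12$. That neuron is active at $x$.

For $k=L-1$ the $B_\alpha$ are output weights, so (15) is exact. For $k<L-1$, summing over layer $L-1$,
$$\mathrm{Var}_L\big(B_\alpha(x)-B_\alpha(\bar x)\big)=\frac2{p_{L-1}}\sum_\beta\big((d_\beta J_{\beta\alpha})(x)-(d_\beta J_{\beta\alpha})(\bar x)\big)^2\prec p^{-1}\big(p\cdot p^{-2}+|S|p^{-1}\big)\prec p^{-2}.$$
Now (15) follows from (11) and the Cauchy–Schwarz inequality. □

### B.2 The smoothed coefficients

**Lemma B.3.** *At every unit $x$,*
$$a_\alpha-B_\alpha^-\prec p^{-3/4},\qquad \nabla a_\alpha\prec p^{-1/4},\qquad \nabla^2a_\alpha\prec p^{1/4}. \tag{16}$$

*Proof.* We first show that $B_\alpha(x)-B_\alpha(x')\prec p^{-3/4}$ for unit vectors at distance at most $2\sqrt n\,w$. By (14), it suffices to treat net points at distance at most $3\sqrt n\,w$.

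If $d_\beta(x)\ne d_\beta(x')$, the uniform gradient bound gives $|y_\beta(x)|\le|y_\beta(x)-y_\beta(x')|\prec w$. By (12), only $O_\prec(p^{1/2})$ gates differ.

Let $\alpha$ lie in layer $k$. For $\beta$ in layer $l>k$, put $z_\beta=J_{\beta\alpha}(x)-J_{\beta\alpha}(x')$ and $V_l=\mathrm{Var}_l\,z_\beta$. Then $V_{k+1}=0$ and
$$V_{l+1}=\frac2{p_l}\sum_\beta\Big(d_\beta(x)z_\beta+\big(d_\beta(x)-d_\beta(x')\big)J_{\beta\alpha}(x')\Big)^2 .$$
The triangle inequality, (12) and (13) give
$$\sqrt{V_{l+1}}\le(1+\Lambda^3p^{-1/2})\sqrt{V_l}+O_\prec(p^{-3/4}).$$
Thus $\sqrt{V_L}\prec p^{-3/4}$, and (G) proves the claim.

The function $B_\alpha$ is homogeneous of degree zero, so $B_\alpha^-(x+wz)-B_\alpha^-(x)\prec p^{-3/4}$ for $z\in[-1,1]^n$. This gives the first bound. For the other two, subtract the constant $B_\alpha^-(x)$ from the integrand of (8) and differentiate the convolution kernel. Each derivative costs a factor $O_\prec(1/w)$. □

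The coefficients $a_\beta$ depend on all layers. The next lemma replaces them by constants, using only the randomness of the output layer.

**Lemma B.4.** *Let $x\in\mathcal X$. Let $c$ be a vector indexed by a hidden layer $l$, determined by the hidden layers, with $O_\prec(p^{1/2})$ nonzero entries. One application of (G) gives*
$$\sum_\beta c_\beta\big(a_\beta(x)-m_l\big)\prec p^{-1/2}\|c\|_2 .$$

*Proof.* Condition on the hidden layers. Estimate (15) is a property of these layers alone. For each $x'\ne0$, write $(B_\beta(x'))_{\beta\in\operatorname{supp}c}=T(x')\zeta$, where $\zeta$ is the standardized vector of output weights. By (15), the absolute row sums of $TT^\top$ are $\prec p^{-1}+p^{1/2}p^{-3/2}$. Hence $\|T(x')\|\prec p^{-1/2}$, uniformly in $x'$.

It follows that $\sum_\beta c_\beta B_\beta^-(x')$ is $O_\prec(p^{-1/2}\|c\|_2)$-Lipschitz in $\zeta$. So is its average $\sum_\beta c_\beta a_\beta(x)$. Also by (15),
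$$\mathbb E_LB_\beta^-(x')=\big(\mathrm{Var}_LB_\beta(x')/2\pi\big)^{1/2}=m_l+O_\prec(p^{-1}).$$
Since $\|c\|_1\prec p^{1/4}\|c\|_2$, the lemma follows from (G). □

### B.3 The two cancellations

**Lemma B.5.** *Let $x$ be any unit vector, $l$ a hidden layer and $\alpha$ a hidden neuron. For each of the choices $\theta_\beta=m_l$ and $\theta_\beta=a_\beta(x)$, with sums over layer $l$,*
$$\sum_\beta\theta_\beta\,\psi'(u_\beta)J_{\beta\alpha}\prec p^{-3/4}, \tag{17}$$
$$\sum_\beta\theta_\beta\,\eta_w(u_\beta)\,N_l\nabla u_\beta\nabla u_\beta^\top=\frac{p_lm_l}{\sqrt{2\pi}}\nabla^2N_l+O_\prec(p^{1/4}). \tag{18}$$

*Proof. Net points, constant coefficients.* Let $x\in\mathcal X$ and condition on the layers before $l$.

For (17), set $z_\beta=\sqrt p\,J_{\beta\alpha}$ and $X_\beta=\psi'(u_\beta)z_\beta$. Gaussian regression and (11) give $\mathbb E_l[z_\beta\mid u_\beta]\prec|u_\beta|$, so $\mathbb E_lX_\beta\prec w^2$. By (10), $\sum X_\beta\prec p^{1/4}$. Multiplying by $m_lp^{-1/2}$ gives (17).

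For (18), given a vector $v$, let $v^\circ=v-(v^\top M_lx/N_l^2)\,x$. Differentiating $N_l$ gives
$$x^\top M_lv^\circ=0,\qquad v^{\circ\top}M_lv^\circ=N_l\,v^\top(\nabla^2N_l)v=:V. \tag{19}$$
Take $v=e_i\pm e_j$ and $z_\beta=N_l\langle v,\nabla u_\beta\rangle=\langle v^\circ,\nabla y_\beta\rangle$. By (11) and (19), $\mathrm{Cov}_l(u_\beta,z_\beta)\prec p^{-1/2}$ and $\mathrm{Var}_l\,z_\beta=V+O_\prec(p^{-1/2})$.

On $[-w,w]$ the density of $u_\beta$ is $(2\pi)^{-1/2}+O_\prec(p^{-1/2})$, and there $\mathbb E_l[z_\beta^2\mid u_\beta]=V+O_\prec(p^{-1/2})$. Thus $X_\beta=\eta_w(u_\beta)z_\beta^2$ has mean $V/\sqrt{2\pi}+O_\prec(p^{-1/2})$. By (10) with $A=\|\eta\|_\infty/w$ and $s=w$,
$$\sum_\beta X_\beta=p_lV/\sqrt{2\pi}+O_\prec(p^{3/4}).$$
Multiplying by $m_l/N_l$ and polarizing gives (18).

*Net points, smoothed coefficients.* The sum in (17), and each entry of the sum in (18), has the form $\sum\theta_\beta c_\beta$ with $c$ determined by the hidden layers. By (12), $c$ has $O_\prec(p^{1/2})$ nonzero entries. Its norm is $\prec p^{-1/4}$ in (17) and $\prec p^{3/4}$ in (18). By Lemma B.4, replacing $m_l$ by $a_\beta(x)$ changes the sums by $O_\prec(p^{-3/4})$ and $O_\prec(p^{1/4})$, respectively.

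*All points.* Compare $x$ with $\bar x$ using (14) and (16). Only $O_\prec(p^{1/2})$ terms are nonzero at either point. In (17), each of the $O_\prec(1)$ terms with $\beta\in S$ is $\prec p^{-1}$. For the other terms $u_\beta$ keeps its sign, so each changes by $O_\prec(p^{-3/2})$. In (18) each term changes by $O_\prec(p^{-1/2})$. The total changes, $O_\prec(p^{-1})$ and $O_\prec(1)$, are within the stated errors. □

## C The functions $F_+$ and $F_-$

The functions (9) are continuous and homogeneous of degree one. On the unit sphere, the double sum has $O_\prec(p^{1/2})$ nonzero terms, each $\prec p^{-1}$. There also $g\prec1$ and $\Psi\ge\Lambda^{-2}p^{1/2}$. Therefore
$$|F_\pm-\Psi|\le3\delta\Psi,\qquad |F_\pm+g-\Psi|\le3\delta\Psi. \tag{20}$$

**Lemma C.1 (Curvature).** *Wherever no hidden pre-activation vanishes, $\nabla^2F_-\preceq0\preceq\nabla^2F_+$.*

*Proof.* By homogeneity, take $|x|=1$. Near $x$ each $y_\beta$ is linear, so
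$$\nabla^2\big(N_l\psi(u_\beta)\big)=-\eta_w(u_\beta)N_l\nabla u_\beta\nabla u_\beta^\top+\big(\psi(u_\beta)-u_\beta\psi'(u_\beta)\big)\nabla^2N_l .$$
The last term and $N_l\psi(u_\beta)$ are $\prec w$, and $\nabla(N_l\psi(u_\beta))\prec1$. By the product rule and (16), the Hessian of the $\beta$-th summand in (9) is
$$-(a_\beta\pm\delta m_l)\,\eta_w(u_\beta)N_l\nabla u_\beta\nabla u_\beta^\top+O_\prec(p^{-1/4})\,\mathbf 1\{|u_\beta|\le w\}.$$
Summing with (7), (12) and (18), and using only $\delta\le1$ in the error,
$$\nabla^2F_\pm=(1\pm2\delta)\nabla^2\Psi-(1\pm\delta)\nabla^2\Psi+O_\prec(p^{1/4})=\pm\delta\nabla^2\Psi+O_\prec(p^{1/4}).$$

By homogeneity $\nabla^2F_\pm$ annihilates $x$, so it suffices to test unit vectors $v\perp x$. For these $|v^\circ|\ge1$, and (19) gives $v^\top(\nabla^2N_l)v\ge\Lambda^{-3}$. Hence $\delta\,v^\top(\nabla^2\Psi)v\ge\Lambda^{C_0-4}p^{1/4}$, which exceeds the error when $C_0$ is large. □

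Call a line *rational* if it passes through two linearly independent rational points. Along a line, write $[f']$ for the right derivative of $f$ minus its left derivative.

**Lemma C.2 (Kinks).** *After removing a null event, every rational line has only finitely many points where a hidden pre-activation vanishes. At each of them,*
$$[F_-']\le[g']^-\le[F_+'].$$

*Proof.* Let $\beta$ lie in layer $l$, and let $x\ne0$ be a point determined by the parameters of the other neurons in layers up to $l$. If $l=1$ or $h^{(l-1)}(x)\ne0$, then $y_\beta(x)$ is conditionally a nondegenerate Gaussian, so it is almost surely nonzero. By Lemma B.2, this proviso holds at every $x\neq0$ on our event.

Apply this first to the rational points of a rational line. The piecewise-affine function $y_\beta$ then vanishes on no interval, so it has finitely many zeros. Apply it next to the isolated zeros of any other neuron in a layer up to $l$. It follows that no two neurons vanish at the same point of the line. Only countably many null events have been removed.

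Now let $y_\alpha$ vanish at a point of the line, with $\alpha$ in layer $k$. All other gates are locally constant. Put $\lambda=[h_\alpha']\ge0$. Then $[y_\beta']=\lambda J_{\beta\alpha}$ for every $\beta$, and in particular $[g']=\lambda B_\alpha$.

The derivative of $N_k\psi(u_\alpha)=h_\alpha-N_k\phi(u_\alpha)$ jumps by $\lambda$. For $\beta\ne\alpha$ in layer $l$, the derivative of $N_l\psi(u_\beta)$ jumps by $\lambda\psi'(u_\beta)J_{\beta\alpha}$. Therefore
$$[F_\pm']=\lambda\Big(a_\alpha\pm\delta m_k+\sum_{k<l<L}\ \sum_{\beta\in\text{layer }l}(a_\beta\pm\delta m_l)\psi'(u_\beta)J_{\beta\alpha}\Big).$$
The expression in parentheses is homogeneous of degree zero. By (16) and (17) it equals $B_\alpha^-\pm\delta m_k+O_\prec(p^{-3/4})$. Since $\delta m_k\ge\Lambda^{C_0-1}p^{-3/4}$, the margin exceeds the error. □

**Convexity of $F_+$ and $F_++g$.** Along a rational line, both functions have nonnegative second derivative between the switching points and nonnegative jumps of the derivative at them. They are thus convex on each rational line. By continuity they are convex on $\mathbb R^n$.

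**Proof of Theorem 3.1(c).** Let $F$ and $F+g$ be convex on $\Omega$, and restrict them to a rational line. Between switching points, $F-F_-$ is convex by Lemma C.1. At a switching point, $[F']\ge0$ and $[F']\ge-[g']$, so $[F']\ge[g']^-\ge[F_-']$. Thus $F-F_-$ is convex on the part of the line in $\Omega$. By continuity it is convex on $\Omega$. The bound on $|F_--\Psi|$ is (20). □

**Proof of Theorem 3.1(b).** By (c), $H_Q-F_-$ is convex. It is also finite and positively homogeneous, so it equals $H_K$ for a nonempty compact convex set $K$. Then $H_Q=H_K+F_-$ and $H_P=H_K+F_-+g$, and (20) gives the inclusions. □

## D From convex bodies to polytopes

It remains to replace $F_+$ by a piecewise-linear function without weakening its kinks. We take a maximum of tangent cones, giving priority to those based on faces of low dimension. Write $F'(u;x)$ for the one-sided derivative of $F$ at $u$ in direction $x$.

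**Lemma D.1.** *Let $n\ge2$, and let $g$ be continuous, piecewise linear and positively homogeneous. Let $F$ be a support function such that $F+g$ is convex and $T_u:=F'(u;\cdot)$ is piecewise linear for each unit $u$. For every $\theta>0$, there is a polytope $Q$ such that $H_Q+g$ is convex and $|H_Q-F|\le2\theta$ on the unit sphere.*

*Proof. Tangent cones.* Choose finitely many linear forms, including the coordinates, such that $g$ is linear on each set where their signs are constant. Call these sets faces. Let $\Sigma_i$ be the set of unit vectors in faces of dimension at most $i$. It is compact, $\Sigma_0$ is empty, and $\Sigma_n$ is the sphere.

For unit $u$, let $U_u$ be the open convex cone on which every form that is nonzero at $u$ keeps its sign at $u$. This cone contains the face of $u$ and depends only on that face. If $x\in U_u$, then $u$ lies in the closure of the face of $x$, so $g'(u;x)=g(x)$. Hence $T_u+g$ agrees on $U_u$ with $(F+g)'(u;\cdot)$ and is convex there.

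Each $T_u$ is the support function of a polytope. Moreover $T_u\le F$, $T_u(u)=F(u)$ and $\mathrm{Lip}\,T_u\le\mathrm{Lip}\,F$. For $0<b\le\theta$, put
$$f_{u,b}(x)=T_u(x)+(\theta+b)\langle u,x\rangle .$$
With $A=2\,\mathrm{Lip}\,F+2\theta$, every unit $x$ satisfies
$$b-A|x-u|\ \le\ f_{u,b}(x)-F(x)-\theta\ \le\ b-\tfrac\theta2|x-u|^2. \tag{21}$$

*Priorities.* Set $b_0=\theta$ and write $\rho_i=b_i/(8A)$. For $i=1,\dots,n$, choose $b_i\in(0,b_{i-1}/2]$ so small that $t_i:=(2b_i/\theta)^{1/2}$ has two properties:

1. $t_i\le\rho_{i-1}$.
2. If $u\in\Sigma_i$ and $\mathrm{dist}(u,\Sigma_{i-1})\ge\rho_{i-1}$, then the closed ball of radius $t_i$ about $u$ lies in $U_u$.

The second property can be met because these $u$ form finitely many compact sets, each inside one face. Let $\mathcal Y_i\subseteq\Sigma_i$ be a finite $\rho_i$-net of $\Sigma_i$, and define the polytope $Q$ by
$$H_Q=\max\{f_{u,b_i}:\ 1\le i\le n,\ u\in\mathcal Y_i\}.$$
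By (21), using $\mathcal Y_n$ for the lower bound, $0<H_Q-F-\theta\le\theta$ on the sphere.

*Convexity.* Suppose $f_{u,b_i}$ attains the maximum at a unit vector $x$. Then (21) gives $|x-u|\le t_i$. If $\mathrm{dist}(u,\Sigma_{i-1})<\rho_{i-1}$, some $u'\in\mathcal Y_{i-1}$ lies within $3\rho_{i-1}$ of $x$. In that case
$$f_{u',b_{i-1}}(x)-F(x)-\theta\ \ge\ \tfrac58b_{i-1}\ >\ b_i,$$
which contradicts maximality. So property 2 applies, and $x\in U_u$.

Near $x$, the function $H_Q+g$ is the maximum of those $f_{u,b_i}+g$ that are maximal at $x$. We have just shown that each of them is convex near $x$. By homogeneity, $H_Q+g$ is locally convex away from the origin. Since it is continuous and $n\ge2$, it is convex. □

**Proof of Theorem 3.1(a).** Because $N_l\psi(u_\beta)=h_\beta-N_l\phi(y_\beta/N_l)$, the function $F_+$ is a smooth function of $x\neq0$ and of the piecewise-linear functions $y_\beta,h_\beta$. Its directional derivatives are therefore piecewise linear in the direction. By Appendix C, $F_+$ is a support function and $F_++g$ is convex.

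Apply Lemma D.1 to $F_+$ with $2\theta\le\delta\min_{|x|=1}\Psi(x)$, and call the resulting polytope $Q_*$. The function $H_{Q_*}+g$ is convex, piecewise linear and positively homogeneous, so it is the support function of a polytope $P_*$. By (20), both support functions are within $4\delta\Psi=\varepsilon\Psi$ of $\Psi$. □

## E Weight splitting

**Proof of Proposition 3.3.** We use the normalization of Appendix A, which commutes with (6) and turns $\kappa(p_0)\sqrt{\Gamma_L}$ into $1/(\pi\sqrt2)$. All terms in (6) are nonnegative, so
$$G^{(L)}\ \ge\ |W^{(L)}|\cdots|W^{(3)}|\,(W^{(2)})^-h^{(1)}.$$

Take $x=\pm e_1$. By (G), $\sum_jh_j^{(1)}(x)=p_1/\sqrt{2\pi}+O_\prec(p^{1/2})$ and $|h^{(1)}(x)|\prec p^{1/2}$. Given layer 1, each entry of $(W^{(2)})^-h^{(1)}(x)$ has mean $m_1\sum_jh_j^{(1)}(x)$ and is $O_\prec(1)$-Lipschitz in the standardized weights. It is therefore at least $(1-\varepsilon)\sqrt{p_1}/(\pi\sqrt2)$.

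Again by (G), every row sum of $|W^{(l+1)}|$ equals $2\sqrt{p_l/\pi}+O_\prec(1)$, which is at least $\sqrt{p_l}$. Hence
$$G^{(L)}(\pm e_1)\ \ge\ \frac{1-\varepsilon}{\pi\sqrt2}\prod_{l=1}^{L-1}\sqrt{p_l}.$$
The width of $Q_{\rm split}$ in direction $e_1$ is $G^{(L)}(e_1)+G^{(L)}(-e_1)$, and the diameter is at least this width. □
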